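# ON THE DIMENSION, THE FACES AND THE COMPLEXITY OF DISCRETE PROGRAMMING PROBLEMS

Claude

*Autonomous unpublished manuscript*

## I. INTRODUCTION

The subject of this paper is the problem of maximizing

$$c\cdot x\quad\text{subject to}\quad x\in \mathbf X, \tag{1}$$

under the following assumptions:

A) $\mathbf X$ is a fixed, finite, nonempty set of real vectors.

B) The vector of parameters $c$ may take any real value.

C) An algorithm is deterministic and learns about $c$ only by comparing linear forms in $c$ with zero. Only these comparisons are counted.

These are the linear separating algorithms (LS-algorithms) of Morávek [1], now usually called linear decision trees. Let $P$ be the convex hull of $\mathbf X$, $d$ its dimension, and $F(P)$ the number of its nonempty faces. Let $C(P)$ be the least number of comparisons that suffices for every $c$.

**Example.** Let $\mathbf X$ consist of the incidence vectors of the routes through a layered network. Theorem 5 of [1] shows that every algorithm needs $d$ comparisons and that Bellman's recursion uses exactly $d$. The result was extended to acyclic networks in [2].

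In this example the complexity can be read off from the faces of $P$. It is natural to ask how far this is true. *For which problems is the dimension the exact complexity, and how much do the faces tell about the complexity of the other problems?* We obtain three answers.

1) $C(P)=d$ holds if and only if $P$ is affinely isomorphic to the polytope of an acyclic Markov decision process with $d$ states and two actions in each. Thus the bound of [1] is attained only by problems of dynamic programming.

2) The standard cube needs $d$ comparisons. Every sufficiently small perturbation of it with facet normals in general position has the same face lattice and needs $(1+o(1))\,d\log d$.

3) There are polytopes with integer vertices for which $\log F(P)=O(d\log d)$ and $C(P)=\Omega(d^{4/3})$. For them

$$C(P)\ge(\log F(P))^{4/3-o(1)}.$$

The construction uses very large coefficients.

Logarithms are to the base 2 throughout.

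The closest earlier work is that of Yao and Rivest [3]. They proved that testing membership in a polyhedron takes a number of comparisons at least proportional to the logarithm of the number of its faces of any given dimension. This bound was carried over to algebraic tests in [4]. In the other direction, point location [5] gives $C(P)\le(\log F(P))^{O(1)}$. Result 3), which we also prove for membership, shows that the exponent is at least $4/3$. We have not found in the literature any proof that it exceeds 1. Maksimenko [6] studied whether the face lattice determines the running time, which is a different measure from ours.

The polytopes in 1) are real analogues of the Nakajima polytopes of toric geometry [7]. The passage from a recursion to a polytope is classical [8], [9], and our concern is the converse. For 3) we borrow the tables with pointers, their adversary and their conjunction from Göös, Pitassi and Watson [10] (see also [11]). We also borrow the idea of transferring a query bound through a gadget [12]. What is new is their realization by a *convex* set with few faces.

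Section II contains the definitions and result 1). Results 2) and 3) are derived in section III, and their limits are stated in section IV. Lemmas 2–5 are proved in the Appendix (V).

## II. GENERAL CONCEPTS

**1. LS-algorithms.** An LS-algorithm is a finite rooted tree. Every inner node carries a linear form $c\cdot v$ and has three outgoing edges, for the signs $+,0,-$. The outcome $0$ is called a *tie*. Every end node carries a point of $P$ that is optimal for all $c$ reaching it. The *length* of the algorithm is that of its longest branch, and $C(P)$ is the least length.

Unlike [1], we admit real coefficients. A node with the zero form can be bypassed, so we assume that none occurs. A label can be replaced by any vertex of the smallest face containing it, so it does not matter whether labels are taken from $\mathbf X$ or from $P$. Clearly $C(P)$ is invariant under affine isomorphisms. In a membership problem the nodes carry affine functions and the labels are "yes" and "no".

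**2. Dimension and Number of Faces.** The following lemma restates the argument of [1].

**Lemma 1.** *Let $v_1,\dots,v_r$ be the coefficient vectors of the ties on the branch of $c$. The difference of any two points optimal for $c$ lies in their span.*

Proof. Let $u$ be orthogonal to $v_1,\dots,v_r$. For small $\varepsilon>0$ both vectors $c\pm\varepsilon u$ follow the branch of $c$, so its label $x$ is optimal for both. Hence $u\cdot(x-x')=0$ for every $x'$ optimal for $c$. ∎

Taking $c=0$ gives $C(P)\ge d$. The lemma also shows that two vectors with the same branch have the same optimal face, so $3^{C(P)}\ge F(P)$.

**3. Decision Processes.** Consider states $s=1,\dots,d$ with two actions in each, and let $s(j)$ be the state of action $j$. After action $j$ the process moves to state $s$ with probability $m_{sj}\ge0$, where $\sum_s m_{sj}<1$, and otherwise it stops. If all these sums equal $\gamma$, the process is called *discounted* with factor $\gamma$. It is *acyclic* if $m_{sj}>0$ implies $s>s(j)$.

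Let $\beta\ge0$ be the vector of initial weights of the states. Put

$$P(M,\beta)=\Big\{x\in R^{2d}\ \Big|\ x\ge0,\ \sum_{s(j)=s}x_j=\beta_s+\sum_j m_{sj}x_j\ \ (1\le s\le d)\Big\}. \tag{2}$$

We write these equations as $Bx=\beta$. The vertices of this polytope are the vectors of expected action frequencies of the *policies*, which choose one action in each state [9]. So finding a best policy for given rewards $c$ is a problem (1).

**4. Exactness of the Dimension Bound.**

**Theorem 1.** *A polytope $P$ of dimension $d\ge1$ satisfies $C(P)=d$ if and only if it is affinely isomorphic to the polytope (2) of an acyclic process with $d$ states.*

Proof. For an acyclic process, compute

$$V_s=\max_{s(j)=s}\Big(c_j+\sum_{s'>s}m_{s'j}V_{s'}\Big)\qquad(s=d,d-1,\dots,1).$$

Each state takes one comparison of linear forms. On (2) we have $c\cdot x\le V\cdot\beta$, with equality for the policy of the maximizing actions. Hence $C(P)\le d$.

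Conversely, let $P\subset R^d$ have an algorithm of length $d$, with the form $c\cdot v$ at the root. Let $c$ be the outer normal of a facet, with $c\cdot v>0$. By Lemma 1, the remaining $d-1$ comparisons are all ties and their forms are independent. So $c$ follows the branch $(+,0,\dots,0)$, which determines it up to a positive factor.

As $P$ is bounded, it therefore has exactly one facet with $c\cdot v>0$. In the same way it has exactly one with $c\cdot v<0$. Take $v$ as the last coordinate axis, and let $P'$ be the projection of $P$ along $v$. Then

$$P=\{(y',y_d)\mid y'\in P',\ a_d(y')\le y_d\le b_d(y')\},$$

where $a_d,b_d$ are affine and $a_d\le b_d$ on $P'$.

The subtree at the edge $0$ of the root solves $P'$ with $d-1$ comparisons. By induction, in suitable coordinates $P$ is given by

$$a_s(y_1,\dots,y_{s-1})\le y_s\le b_s(y_1,\dots,y_{s-1})\qquad(1\le s\le d),$$

where $b_s-a_s\ge0$ is a consequence of the preceding inequalities.

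Assign the two slacks $y_s-a_s$ and $b_s-y_s$ to the actions of state $s$. By the Farkas theorem, their sum $b_s-a_s$ equals a constant $\beta_s\ge0$ plus a nonnegative combination of earlier slacks. These are equations of the form (2). They are independent, so the slack map is an affine bijection of $R^d$ onto their solution set, and it takes $P$ onto $P(M,\beta)$.

Finally, multiply the slacks of state $s$ by $\varepsilon^s$. This multiplies $m_{sj}$ by $\varepsilon^{s-s(j)}$, and for small $\varepsilon>0$ all sums $\sum_s m_{sj}$ become less than 1. ∎

## III. BOUNDS OF COMPLEXITY OF SPECIAL PROBLEMS

**1. Deformed Cubes. 1.1. Lower Bound.** By a *cube* we mean a polytope in $R^d$ with the face lattice of $[-1,1]^d$, where $d\ge2$. It is in *general position* if every $d$ of its $2d$ outer facet normals are linearly independent.

**Theorem 2.** *If $P$ is a cube in general position and $q=C(P)$, then $2^q\binom qd\ge(d+1)!$. Consequently*

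$$C(P)\ge d(\log d-\log\log d-3).$$

Proof. Fix an algorithm of length $q$. To a sequence $r_1,\dots,r_k$ of normals, taken from different pairs of opposite facets, assign the vector $c=\sum_i\varepsilon^ir_i$. Choose $\varepsilon>0$ so small that, for every such sequence, each form of the algorithm has at $c$ the sign of its first nonzero value on $r_1,\dots,r_k$. If there is no such value, the form vanishes at $c$.

The optimal face for $c$ has dimension $d-k$. If $k<d$, the branch of $c$ contains a tie by Lemma 1, and we *mark* the first one. The marked form vanishes on $r_1,\dots,r_k$, and on at most $d-1$ normals altogether. It is therefore nonzero on at least

$$2(d-k)-(d-1-k)=d-k+1$$

normals of the unused pairs. Take any of these as $r_{k+1}$. The new vector follows the old branch as far as the marked node and leaves it by an edge $+$ or $-$.

Starting from the empty sequence, we obtain at least $(d+1)!$ sequences of $d$ normals. Each has a branch without ties on which $d$ nodes are marked. There are at most $2^q\binom qd$ such marked branches.

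The marked branch determines the sequence. Its label is the unique optimal vertex, which gives the set $\{r_1,\dots,r_d\}$. Then $r_d$ is the only member on which the last marked form is nonzero. Next, $r_{d-1}$ is the only remaining member on which the preceding marked form is nonzero, and so on. This proves the first inequality.

If $q\le d\log d$, then $\binom qd\le(e\log d)^d$. Together with $(d+1)!\ge(d/e)^d$, this gives the second inequality. For larger $q$ it is trivial. ∎

**1.2. Algorithm for Small Deformations.** Let the opposite facets of a cube have normals $r_s^+$ and $r_s^-$, close to the unit vectors $e_s$ and $-e_s$. For a sign vector $\theta$, define linear forms $\rho_s^\theta(c)$ by

$$c=\sum_s\rho^\theta_s\,\theta_s\,r_s^{\theta_s}.$$

The vertex corresponding to $\theta$ is optimal exactly when $\theta_s\rho^\theta_s\ge0$ for all $s$. The bases belonging to $\theta$ and $\theta'$ differ only where the signs differ. Hence

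$$|\rho_s^\theta-\rho_s^{\theta'}|\le\eta\cdot\max\{|\rho_i^{\theta'}|\ :\ \theta_i\ne\theta_i'\}, \tag{3}$$

where the empty maximum is $0$, and $\eta$ tends to zero with the deformation.

The algorithm has positive integer parameters $h$ and $K$. For each of the first $d+2\lfloor d/h\rfloor+2$ rounds we fix $h$ *probes* $z\in(1,2)^d$. All coordinates of all probes are chosen algebraically independent over the rationals.

The algorithm keeps a stack of entries $(s,\theta_s,\mu)$, initially empty, and corrects its mistakes by backtracking, as in noisy search [13]. Let $R$ be the set of indices not on the stack, and put $\theta_s=+$ for $s\in R$. While $R\ne\emptyset$, it performs the following round.

a) Among the $h$ sums $\sum_{s\in R}z_s\rho_s^\theta$, find one of largest absolute value $A$, and its sign $\vartheta$ (take $+$ if $A=0$). This uses $2h-1$ comparisons.

b) Split the terms $\vartheta z_s\rho_s^\theta$ into two halves and keep the half with the larger sum. Repeat until one index $s$ remains. This uses at most $\lceil\log d\rceil$ comparisons. The number $\mu=\vartheta\rho_s^\theta$ then satisfies $\mu\ge A/(4d)$.

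c) If the stack is empty, or if $\mu\le K\mu'$ where $\mu'$ belongs to the top entry, add the entry $(s,\vartheta,\mu)$. Otherwise remove the top entry.

When $R$ is empty, the algorithm outputs $\theta$.

For the analysis, fix an optimal $\theta^*$. Put $x_s=\rho_s^{\theta^*}$ and $w(R)=\max_{s\in R}|x_s|$.

**Lemma 2.** *Suppose $2K^d\eta<1$. At every moment $|\rho^\theta_s-x_s|\le\eta\,w(R)$ for all $s$. If $R=\emptyset$, then $\theta$ is optimal.*

**Lemma 3.** *There is a $K$, depending only on $d$, $h$ and the probes, such that whenever $2K^d\eta<1$, no run makes more than $d/h$ removals.*

**Theorem 3.** *For each $d\ge2$ there is an $\varepsilon_d>0$ with the following property. If the opposite facets of a cube $P$ have normals within $\varepsilon_d$ of $e_s$ and $-e_s$ $(1\le s\le d)$, then*

$$C(P)\le d\log d+O(d\sqrt{\log d}).$$

Proof. The number of rounds performed equals the height of the stack plus twice the number of removals. By Lemmas 2 and 3, the algorithm stops with a correct answer after at most $d+2d/h$ rounds. Each round takes at most $\lceil\log d\rceil+2h$ comparisons. Put $h=\lceil\sqrt{\log d}\,\rceil$. ∎

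Theorems 2 and 3 together give result 2).

**1.3. Decision Processes with Cycles.**

**Corollary.** *Let $\beta>0$ and $0<\gamma<1$. For almost all transition probabilities, a discounted process with $d\ge2$ states and two actions in each needs at least $d(\log d-\log\log d-3)$ comparisons. If $\gamma$ is sufficiently small in terms of $d$, then $d\log d+O(d\sqrt{\log d})$ comparisons suffice.*

Proof. Every point of (2) is positive on some action of each state, and every policy gives a vertex. So (2) is a cube with the facets $x_j=0$. A set of $d$ normals is independent exactly when the $d$ complementary columns of $B$ are independent.

Each column ranges over a set with nonempty interior in the hyperplane of vectors with coordinate sum $1-\gamma$. This hyperplane spans $R^d$, so almost surely no minor of order $d$ vanishes, and Theorem 2 applies.

As $\gamma\to0$, the kernel of $B$ tends to that of the process with $M=0$, whose polytope is a box. So Theorem 3 applies in suitable coordinates. ∎

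**2. Problem with Few Faces. 2.1. Auxiliary System.** We shall construct a polyhedron whose coordinates are grouped into $k^3$ pairs. An algorithm will have to locate all the pairs, at a cost of order $k$ for each. On the other hand, at most $3k^2$ pairs will be nonzero at any minimal point, and this will keep the number of faces small.

Fix $k\ge2$. Consider $k$ tables with $k$ columns and $k$ rows each. The *cell* $\kappa=(i,j,l)$ lies in table $i$, column $j$ and row $l$. There are $m=k^3$ cells.

Let $Z$ be the polytope of nonnegative variables $\lambda_{ij}$, $\pi_{ijl}$, $\omega_\xi$ satisfying

$$\sum_j\lambda_{ij}=1,\qquad\lambda_{ij}+\sum_l\pi_{ijl}=1,\qquad\omega_\xi\le\xi,\qquad\omega_\xi\le1-\xi,$$

where $\xi$ runs over all the variables $\lambda_{ij}$ and $\pi_{ijl}$. At an integer point, $\lambda$ selects one column of each table and $\pi$ points to one cell in each other column.

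Let $\Omega_i$ be the sum of the $\omega_\xi$ belonging to tables $1,\dots,i-1$. For $\kappa=(i,j,l)$ put

$$g_\kappa=\lambda_{ij}-\frac{1-\lambda_{ij}-\pi_{ijl}}{4k}-8k\,\Omega_i .$$

A cell can be filled with one of $\sigma=k^k+2$ *letters*. Each letter places certain affine functions on $Z$, called *tests*, at that cell:

- a *blank* places no test;
- a *cross* places the test $g_\kappa$;
- a *note* $\nu\in\{1,\dots,k\}^k$ places the tests $g_\kappa-\pi_{i,j',\nu_{j'}}$ for all $j'\ne j$.

On $Z$, every test at $\kappa$ is at most $g_\kappa$, and $g_\kappa\le1$. Over all letters, at most $k^2+1$ different tests occur at one cell.

A filled table is *good* if one column contains a note $\nu$, every other column $j$ contains a cross in row $\nu_j$, and the remaining cells are blank. It is *bad* if every column contains one cross and the remaining cells are blank.

**Lemma 4.** *a) If all tables are good, there is a point of $Z$ at which all tests of the filling are at most $0$.*

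*b) If one table is bad and the others are good, there is no such point.*

*c) At a point of $Z$ where $\omega_\xi=\min(\xi,1-\xi)$ for all $\xi$, the inequality $g_\kappa>0$ holds for at most $3k^2$ cells.*

**2.2. The Polyhedron.** The polytope $Z$ is compact and there are finitely many fillings. Hence there is a rational $\delta>0$ such that, in case b), some test exceeds $2\delta$ at each point of $Z$. Choose an integer $\Lambda>\max(2m,1/\delta)$, and put

$$n_0=8m\sigma,\qquad n=n_0^2 .$$

Assign letters periodically to the *positions* $t=1,\dots,n$, so that any $\sigma$ consecutive positions carry all the letters.

Let $Q_k\subset R^{2m}$ consist of the nonnegative vectors $(u_\kappa,v_\kappa)_\kappa$ for which some $z\in Z$ satisfies

$$f(z)\le\Lambda^{-t}u_\kappa+\Lambda^tv_\kappa \tag{4}$$

for every cell $\kappa$, every position $t$, and every test $f$ that the letter of $t$ places at $\kappa$. Being the projection of a rational polyhedron, $Q_k$ is a rational polyhedron. Its recession cone is the nonnegative orthant.

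**Lemma 5.** *$Q_k$ has at most $2^{O(k^3\log k)}$ faces.*

A choice of a position $t_\kappa$ for every cell determines a filling. It also determines the *standard point*

$$u_\kappa=\delta\Lambda^{t_\kappa},\qquad v_\kappa=\delta\Lambda^{-t_\kappa}.$$

At this point the right side of (4) equals $2\delta$ for $t=t_\kappa$ and exceeds $1$ for every other $t$. So the standard point belongs to $Q_k$ in case a) of Lemma 4, and does not belong to it in case b).

**2.3. Lower Bound for Membership.**

**Theorem 4.** *Every LS-algorithm deciding membership in $Q_k$ has length greater than $k^4/7$.*

Proof. We describe an adversary that uses only standard points. A cell is either *closed*, with a fixed position, or *open*, with an interval of at least $n_0$ possible positions. Initially all cells are open, with the interval $\{1,\dots,n\}$. Every choice of positions from the current intervals will be consistent with all answers given so far.

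*Answering a comparison.* Substitute the positions of the closed cells into the affine function compared. It becomes a constant $a_0$ plus terms $a_\kappa\Lambda^{t_\kappa}$ and $b_\kappa\Lambda^{-t_\kappa}$ of the open cells. Discard the zero terms. If none remains, answer $0$.

Otherwise, divide each open interval, of length $L$ say, into two *ends* of $\lceil L/(8m)\rceil$ positions and a *middle*. Leave one unused position between the middle and each end. Since $L\ge16m$, the middle has at least $L(1-\frac1{2m})$ positions.

The *level* of a nonconstant term is its largest absolute value on the middle of its interval. The level of the constant term is $|a_0|/\Lambda$. Choose a term of the highest level $H$.

- If it is the constant, restrict every interval to its middle. The constant has absolute value $\Lambda H$, and every other term has absolute value at most $H$.
- If it belongs to the cell $\kappa$, restrict the interval of $\kappa$ to the end where this term is larger in absolute value. Restrict all other intervals to their middles. The chosen term now has absolute value at least $\Lambda^2H$, and the constant at most $\Lambda H$. Every other term has absolute value at most $H$. This includes the second term of $\kappa$, which is monotone in the opposite direction.

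There are at most $2m$ other terms, and $\Lambda>2m$. In both cases the chosen term therefore determines the sign, and the adversary answers with that sign. The product of the lengths of the open intervals has decreased by a factor of at most

$$8m\Big(1-\frac1{2m}\Big)^{-m}\le16m .$$

*Closing cells.* After each answer, the cells whose intervals have become shorter than $n_0$ are closed one at a time. Such an interval still has at least $n_0/(8m)=\sigma$ positions, so any letter can be chosen. The adversary chooses

- a blank, if the column has another open cell;
- a cross, if the column has no other open cell but the table has one;
- a note listing the rows of the crosses in the other columns, if the table has no other open cell.

Every completed table is then good.

*Counting.* A cell is closed only after its interval has shrunk by a factor greater than $n/n_0=n_0$. To close all cells in $q$ comparisons therefore requires $(16m)^q>n_0^m$. Since $16m\le k^7$ and $n_0\ge k^k$, this implies $q>k^4/7$.

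Thus an algorithm of length at most $k^4/7$ stops while some cell is open. Close all open cells but one by the rule above. Giving the last cell the appropriate note makes all tables good. Giving it a cross makes its table bad. Both standard points reach the same end node, and exactly one of them belongs to $Q_k$. This is a contradiction. ∎

**2.4. Lower Bound for Problem (1).**

**Theorem 5.** *For every $k\ge2$ there is a polytope $P_k$ with integer vertices, of dimension $d=2k^3$, such that*

$$\log F(P_k)=O(d\log d),\qquad C(P_k)>\tfrac17(d/2)^{4/3}-1 .$$

Proof. Let $\widehat Q\subset R^{d+1}$ be the closed cone generated by the vectors $(y,1)$ with $y\in Q_k$. It is rational, pointed and of full dimension. Its faces correspond to the nonempty faces of $Q_k$ and the $2^d$ faces of the orthant.

The dual cone has the same number of faces. Let $P_k$ be a bounded rational cross-section of the dual cone, scaled to have integer vertices. Lemma 5 gives the bound on $F(P_k)$.

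A point $y$ belongs to $Q_k$ exactly when the maximum of $-(y,1)\cdot x$ over $P_k$ is at most $0$. So an algorithm for $P_k$, followed by one comparison, decides membership in $Q_k$. It remains to apply Theorem 4. ∎

## IV. CONCLUDING REMARKS

The dimension bound of [1] is exact precisely for acyclic decision processes. Outside this class, the face lattice does not determine the order of the complexity, and the logarithm of the number of faces can fall short of it by a power. The following limits should be kept in mind.

1) The lower bounds are proved for deterministic algorithms with linear comparisons. Randomization and products of parameters are not treated.

2) The proof of Theorem 3 gives no estimate of $\varepsilon_d$.

3) The inequalities (4) contain numbers with more than $k^k$ digits. Theorems 4 and 5 make no claim about problems with small coefficients.

4) We do not know whether the exponent $4/3$ is best possible.

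## V. APPENDIX

**1. Proof of Lemma 2.** Call an entry *wrong* if $\theta_sx_s<0$. By (3), the asserted estimate holds provided that $|x_s|\le w(R)$ for every wrong entry. We prove this last statement by induction on the height of the stack.

Let $s_l$ and $\mu_l$ belong to the $l$-th entry, and let $R_l$ be the set $R$ just before that entry was added. By the inductive hypothesis,

$$|\mu_l-\theta_{s_l}x_{s_l}|\le\eta\,w(R_l).$$

Let $i$ be the lowest wrong entry, and put $w^*=w(R_i)>0$. Then $\mu_i\le\eta w^*$. By rule c), $\mu_l\le K^d\eta w^*$ for all $l\ge i$. Hence

$$|x_{s_l}|\le2K^d\eta w^*<w^*\qquad(l\ge i).$$

The index at which $w^*$ is attained is therefore still in $R$. So $w(R)=w^*$, which proves the statement.

If $R=\emptyset$, then $w(R)=0$. Thus no entry is wrong and $\rho^\theta=x$, so $\theta$ is optimal. ∎

**2. Proof of Lemma 3.** Consider a round, with set $R$, whose entry $\mu'$ is later removed on account of a value $\mu$. By Lemma 2, $K\mu'<\mu\le2w(R)$. In particular $w(R)>0$. By step b), all $h$ probes of the round satisfy

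$$\Big|\sum_{s\in R}z_s\rho_s^\theta\Big|\le4d\mu'\le\frac{8d}{K}\,w(R). \tag{5}$$

Put $p=\lfloor d/h\rfloor+1$. Suppose that for every $K$ some cube with $2K^d\eta<1$ has a run with $p$ removals. These occur within the first $d+2p$ rounds. Pass to a subsequence of $K\to\infty$ along which

- the sets $R$ and the rounds of the removals are the same;
- the set of nonzero $x_s$ and the order of the $|x_s|$ are the same;
- every ratio of two nonzero $x_s$ has a finite or infinite limit.

Put two indices with nonzero $x_s$ in one class if their ratio has a finite nonzero limit. Choose a representative $s_0$ of each class, and put $y_s=\lim x_s/x_{s_0}\neq0$ for its members.

In (5), let $J$ be the class of an index attaining $w(R)$, and divide by $|x_{s_0}|$ for its representative $s_0$. Since $\eta\to0$, Lemma 2 gives in the limit

$$\sum_{s\in R\cap J}z_sy_s=0 .$$

This holds for $ph>d$ different probes. Each of them thus has a coordinate that is a rational function of its other coordinates and of the numbers $y_s$. There are at most $d$ numbers $y_s$. So all probe coordinates lie in a field generated by fewer elements than there are coordinates, which contradicts their algebraic independence. ∎

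**3. Proof of Lemma 4.** a) In each table let $\lambda$ select the column of the note and let $\pi$ point to the crosses. Put $\omega=0$. All tests of the filling are then zero.

b) Suppose all tests are at most $0$ at a point of $Z$. We have $\Omega_1=0$. Let table $i$ be good, with the note $\nu$ in column $j_0$, and assume $\Omega_i=0$. Put $\tau=1-\lambda_{ij_0}$. For $j\ne j_0$ the note gives

$$\pi_{ij\nu_j}\ge1-\tau-\frac\tau{4k}\ge1-2\tau .$$

The cross in column $j$ then gives

$$\lambda_{ij}\le\frac{1-\pi_{ij\nu_j}}{4k}\le\frac\tau{2k}.$$

Summing over $j\ne j_0$ yields $\tau\le\tau/2$, so $\tau=0$. All variables $\lambda,\pi$ of table $i$ therefore equal $0$ or $1$, and $\Omega_{i+1}=0$.

By induction, $\Omega_i=0$ for the bad table. Its crosses give $\lambda_{ij}\le1/(4k)$ for all $j$, which contradicts $\sum_j\lambda_{ij}=1$.

c) Call a table *nearly integral* if all its $\omega_\xi$ are at most $1/(8k)$. In such a table at most one column has $\lambda_{ij}>1/2$. In each other column, $\lambda_{ij}\le1/(8k)$, and $\pi_{ijl}\le1/(8k)$ for all rows but at most one. For these rows

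$$g_\kappa\le\frac1{8k}-\frac1{4k}\Big(1-\frac1{4k}\Big)\le0 .$$

So a nearly integral table has at most $2k$ cells with $g_\kappa>0$.

The first table that is not nearly integral has at most $k^2$ such cells. Every later table has $8k\,\Omega_i>1$ and hence has none. The total is at most $2k\cdot k+k^2=3k^2$. ∎

**4. Proof of Lemma 5.** Call a point of $Q_k$ *minimal* if no other point of $Q_k$ is coordinatewise below it. The *carrier* of a point is the smallest face containing it.

Take $y$ in the relative interior of a face, and a minimal point $y^0\le y$. Every inequality $a\cdot y\ge b$ valid for $Q_k$ has $a\ge0$. It is therefore tight at $y$ exactly when it is tight at $y^0$ and $a$ vanishes on the support of $y-y^0$. Thus the face is determined by this support and the carrier of $y^0$. There are at most $2^{2m}$ supports, so it remains to count the carriers of minimal points.

Let $z$ satisfy (4) for a minimal point. Raising each $\omega_\xi$ to $\min(\xi,1-\xi)$ preserves (4). If then $g_\kappa\le0$, the inequalities of the cell $\kappa$ hold with $u_\kappa=v_\kappa=0$. By minimality and Lemma 4c), at most $3k^2$ pairs $(u_\kappa,v_\kappa)$ are nonzero.

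The right sides of (4) for two positions $t\ne t'$ agree on the line $u_\kappa=\Lambda^{t+t'}v_\kappa$. These lines divide the quadrant into at most $2n$ closed sectors, on each of which the order of the right sides is fixed. Hence every minimal point lies in one of at most

$$2^m(2n)^{3k^2}=2^{O(k^3\log k)}$$

cones $S$, each obtained by confining at most $3k^2$ pairs to a sector and setting the others to zero. Here we used $n=k^{O(k)}$.

On a fixed cone $S$, only one inequality (4) is needed for each test, namely the one with the smallest right side. So $Q_k\cap S$ is the projection of a polyhedron with $O(k^5)$ inequalities in $O(k^3)$ variables. A polyhedron with $N_1$ inequalities in $N_2$ variables has at most $(N_1+1)^{N_2}$ nonempty faces, and projection does not increase their number. Thus $Q_k\cap S$ has $2^{O(k^3\log k)}$ faces.

All relative interior points of one face of $Q_k\cap S$ have the same carrier in $Q_k$. Multiplying the three bounds completes the proof. ∎

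## Summary

We study the number of linear comparisons that a deterministic algorithm needs to maximize a linear function over a fixed polytope of dimension $d$. Exactly $d$ comparisons suffice if and only if the polytope is, up to affine isomorphism, that of an acyclic Markov decision process with $d$ states and two actions in each. Sufficiently small deformations of the cube in general position need $(1+o(1))\,d\log_2d$ comparisons. There are polytopes, with very large integer coordinates, that have only $2^{O(d\log d)}$ faces and need $\Omega(d^{4/3})$ comparisons. The same gap holds for membership in a polyhedron, so the face-counting bound of Yao and Rivest can fall short by a power.
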